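\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\MCPC}{\ensuremath{\mathsf{MCPC}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{How balanced is relative centrality?\\ Sharp thresholds for ranking with multiple cores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When each community of a graph has its own core, centrality measures tend to favor the densest core. Mukherjee \& Zhang [arXiv 2024, ICLR 2025] introduced \emph{relative centrality} to correct this. In a block model with degree $k=\omega(\log n)$ and inter-core density $\beta=o(1/k)$, they proved that their algorithm N-Rank gives almost every core vertex a score of $1-o(1)$.

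We show that $k\to\infty$ and $\beta\to0$ suffice, for any number of communities, and we give a necessary and sufficient condition with a tight error bound. We then determine the balancedness of the ranking itself, which has a second threshold at $\beta\asymp k^{-1/2}$. Below this threshold, N-Rank keeps a constant bias towards denser cores. Every round of recursion strictly reduces the bias, and after $q$ rounds it is asymptotic to an explicit constant times $q^{-1/2}$. Above the threshold, any fixed number of rounds can rank one core almost entirely ahead of another. Finally, we give a percentile version of relative centrality that tolerates \emph{constant} $\beta$. In near-linear time and without community labels, it turns any input ranking into one with balancedness $1-k^{-\Omega(1)}$, while approximately keeping the order inside each core.
\end{abstract}

\section{Introduction}

Ranking the vertices of a graph is a common first step in unsupervised learning: one keeps the top of the ranking and runs a downstream task, such as clustering, on this cleaner set. For this to be useful, the top of the ranking should contain the central vertices of \emph{every} community. Global measures such as degree and PageRank need not behave this way, since a tightly knit community can occupy all the top positions.

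Mukherjee and Zhang~\cite{MZ24,MZ25} formalized the problem through the \emph{multi-core-periphery with communities} (\MCPC) structure. Here each community consists of a core and a periphery, and a parameter $\beta<1$ limits the edges between different cores. Their algorithm N-Rank divides the centrality of a vertex by the average centrality of the vertex and its more central neighbors. Their main theorem~\cite[Theorem~2.6]{MZ24} concerns a random graph with two communities, four equal blocks and expected out-degree $k$. It states that if $k=\omega(\log n)$ and $\beta=o(1/k)$, then $1$-step N-Rank gives a $1-o(1)$ fraction of each core a score of $1-o(1)$.

This leaves two gaps. First, $\beta=o(1/k)$ means that a typical core vertex has no edge to any other core, whereas the simulations of~\cite{MZ24} use constant $\beta$. Second, scores that are all close to $1$ do not determine how the cores are interleaved. The theorem therefore does not bound the balancedness of N-Rank, nor explain why its recursive variant is more balanced in experiments. We address both gaps.

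\subsection{Contributions}
\begin{enumerate}
\item We characterize when the conclusion of the theorem of Mukherjee and Zhang holds.
\item We compute the limiting balancedness of N-Rank and of its recursive versions, and locate the density at which it collapses.
\item We give a relative centrality algorithm whose balancedness tends to $1$ at constant inter-core density.
\end{enumerate}

\textbf{1. The exact range of N-Rank.}
Theorem~\ref{thm:score} shows that a core vertex has expected score $1-O(k^{-1/2}+\beta\log(2/\beta))$, and that both error terms are tight. So $k=\omega(\log n)$ can be weakened to $k=\omega(1)$, and $\beta=o(1/k)$ to $\beta=o(1)$, and neither can be weakened further. The theorem allows any number of communities and unequal block sizes.

\textbf{2. What recursion achieves.}
The order of the core vertices is decided by fluctuations of size $k^{-1/2}$ in their scores. In Theorem~\ref{thm:rec} we follow these fluctuations through any fixed number $q$ of recursive rounds. For cores of different concentrations and $\beta=o(k^{-1/2})$, the limiting balancedness is strictly increasing in $q$ and equals $1-\Theta(q^{-1/2})$. The scale $k^{-1/2}$ is sharp.

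\textbf{3. Constant inter-core density.}
To pass this threshold, we replace the ratio in N-Rank by the percentile of a vertex among its neighbors. Theorem~\ref{thm:perc} shows that iterating this step contracts the bias geometrically. The guarantee holds for all input rankings at once, so it covers PageRank, Katz centrality and the $t$-step initialization of~\cite{MZ24}.

\textbf{Comparison with existing work.}
The model, the metrics, N-Rank and its recursion are due to Mukherjee and Zhang. Our numbering and comparisons refer to the arXiv version~\cite{MZ24}, which also suggests, without proof, extensions to unequal sizes and to $k\ge2\log n$. The follow-up~\cite{MBZ25} proves a core detection guarantee for a related score in a geometric model, given the true density. We know of no earlier limit theorem for the balancedness of these algorithms.

Comparing a density with that of nearby points goes back at least to the local outlier factor~\cite{LOF}. One round of our percentile step is the graph analogue of the \emph{local contrast} of Chen et al.~\cite{LC}; what we add is its iteration and the contraction theorem. Fair ranking methods such as~\cite{CSV} take group labels as input. In a block model one could also estimate the labels by community detection~\cite{Abbe} and then interleave the groups. The algorithms studied here are local, and use neither a clustering nor the number of communities.

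\section{Core-ranking in the \texorpdfstring{\MCPC}{MCPC}-block model}

We begin with the model of~\cite{MZ24}, written for $z$ communities of arbitrary sizes.

\begin{definition}[\MCPC-block model]
A set $V$ of $n$ vertices is partitioned into cores $V_{\ell,1}$ and peripheries $V_{\ell,0}$, $1\le\ell\le z$. We index these blocks by letters $a,b$ and put $n_a=|V_a|$. Given $k\ge1$ and a row-stochastic matrix $\PP$, each ordered pair $(v,u)\in V_a\times V_b$ is an edge independently with probability $\pi_{vu}=k\PP[a,b]/n_b$.
\end{definition}

Let $N(v)$ be the set of out-neighbors of $v$, and let $F(v)$ be its in-degree. For $v\in V_b$, the mean of $F(v)$ is
\[
d_v=d_b=k\lambda_b,\qquad \lambda_b=\sum_a n_a\PP[a,b]/n_b .
\]
As in the proofs of~\cite{MZ24}, we read the \MCPC{} conditions with expected edge counts. The \emph{core concentration} of $V_b$ is then $\lambda_b-1$.

\textbf{Choice of parameters.} Throughout, we assume the following for constants $\alpha,p,L>0$.
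\begin{itemize}
\item[(A1)] $\lambda_{\ell',0}+\alpha\le\lambda_{\ell,1}\le L$ for all $\ell,\ell'$.
\item[(A2)] $\PP[(\ell,i),(\ell,1)]\ge p$ for all $\ell$ and $i\in\{0,1\}$.
\item[(A3)] The edge probabilities are bounded away from $1$.
\end{itemize}
Conditions (A1) and (A2) are the ones used in~\cite[Appendix~A]{MZ24}, where one can take $L=4$. Condition (A3) only excludes some dense graphs; with four equal blocks it holds whenever $k\le n/5$.

We measure the interaction between cores by
\[
\eps=\max_{\text{cores }a}\ \sum_{\text{cores }b\ne a}\PP[a,b],
\qquad
\eta_a=\sum_b\PP[a,b]\,(\lambda_b-\lambda_a)_+ .
\]
In an $(\alpha,\beta)$-\MCPC{} structure, each community keeps at least half of its edges. Moreover, for $\ell\ne\ell'$, the entry $\PP[(\ell,1),(\ell',1)]$ is at most $\beta$ times the fraction of the edges from community $\ell$ that go to community $\ell'$. Together with (A1), this gives for every core $a$
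\begin{equation}\label{eq:beta}
\eps\le\beta/2,\qquad \eta_a\le L\eps .
\end{equation}

\begin{definition}[Performance metrics~\cite{MZ24}]
The \emph{core prioritization} of a ranking is the fraction of (core vertex, periphery vertex) pairs in which the core vertex comes first. Let $u_\ell$ be the fraction of $V_{\ell,1}$ among the top $\lceil cn\rceil$ vertices. The \emph{balancedness} at level $c$ is $\B_c=\min_\ell u_\ell/\max_\ell u_\ell$, and the \emph{total balancedness} is $\B=\int_0^1\B_c\,dc$.
\end{definition}

We break ties arbitrarily and set $0/0=0$. ``With high probability'' (w.h.p.) means with probability $1-o(1)$.

\subsection{The scores of N-Rank}

For a score $H:V\to[0,\infty)$, the relative centrality step of~\cite{MZ24} is
\[
(\mathcal RH)(v)=\frac{H(v)}{\mathsf{average}_{u\in S_v}H(u)},\qquad
S_v=\{v\}\cup\{u\in N(v):H(u)>H(v)\}.
\]
Put $\hat F_0=\mathcal RF$ and $\hat F_{q+1}=\mathcal R\hat F_q$. Then $\hat F_0$ is $1$-step N-Rank, $\hat F_1$ is RN-Rank, and $\hat F_q$ is Meta-Rank$(1,1,q)$.\footnote{We follow the description of Meta-Rank in the text of~\cite{MZ24}. The pseudocode in its appendix prints the reciprocal ratio.} All these scores lie in $[0,1]$, and higher scores are ranked first. The next theorem is proved in Appendix~\ref{app:score}.

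\begin{theorem}[Sharp guarantee for $1$-step N-Rank]\label{thm:score}
The following hold for all $k\ge1$, with implied constants that depend only on the constants in (A1)--(A3).

i) For every core $a$ and every $v\in V_a$,
\[
\Omega\big(k^{-1/2}+\eta_a\big)\le\E\big[1-\hat F_0(v)\big]\le O\big(k^{-1/2}+\eta_a\log(2+1/\eta_a)\big).
\]
If $|\lambda_b-\lambda_a|\ge\alpha$ for all $b\ne a$, then the upper bound is also a lower bound, up to a constant factor.

ii) Each periphery vertex has $\hat F_0(v)\le1-\Omega(1)$ with probability $1-O(e^{-\Omega(k)})$.

iii) Along any sequence of models, a $1-o(1)$ fraction of the core $V_a$ has score $1-o(1)$ w.h.p.\ if and only if $k\to\infty$ and $\eta_a\to0$.
\end{theorem}

By~\eqref{eq:beta}, the conclusion of~\cite[Theorem~2.6]{MZ24} thus holds whenever $k\to\infty$ and $\beta\to0$. The reason is that a typical core vertex is beaten by $\Omega(k)$ neighbors from its \emph{own} core. These neighbors enter $S_v$ and dilute the few that come from denser cores.

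\subsection{Balancedness through recursion}

Call a sequence of models \emph{proportional} if $z$ is fixed, $k\to\infty$, each $n_a/n$ has a positive limit, and each $\lambda_a$ converges. In this case we write
\[
s_\ell=\lim\frac{n_{\ell,1}}n,\qquad \mu_\ell=\lim\lambda_{\ell,1},\qquad
\rho=\sum_\ell s_\ell,\qquad \Lambda=\frac{\max_\ell\mu_\ell}{\min_\ell\mu_\ell}.
\]

The limiting balancedness is described by a sequence of functions that does not depend on the model. Let $\Phi$ be the standard normal distribution function and let $\bar\Phi=1-\Phi$. For $x>0$ define
\[
\psi(x)=\bar\Phi^{-1}(e^{-x}),\qquad
(Tf)(x)=f(x)-\int_0^\infty f(x+s)e^{-s}\,ds,\qquad
f_q=-T^{q+1}\psi .
\]
Lemma~\ref{lem:profile} shows that each $f_q$ is a decreasing bijection of $(0,\infty)$. Hence, for $0<c<\rho$, there are unique $\tau,x_1,\dots,x_z>0$ with
\begin{equation}\label{eq:system}
f_q(x_\ell)=\tau\sqrt{\mu_\ell}\quad(1\le\ell\le z),\qquad \sum_\ell s_\ell e^{-x_\ell}=c .
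\end{equation}
Set $b_q(c)=\exp(\min_\ell x_\ell-\max_\ell x_\ell)$ and $\bar b_q=1-\rho+\int_0^\rho b_q(c)\,dc$.

\begin{theorem}[Balancedness of recursive N-Rank]\label{thm:rec}
Consider a proportional sequence with $k=o(n)$ and $\Lambda>1$. Fix $q\ge0$ and rank the vertices by $\hat F_q$.

i) If $\eps=o(k^{-1/2})$, then, in probability, the core prioritization tends to $1$, $\B_c\to b_q(c)$ for each $0<c<\rho$, and $\B\to\bar b_q$.

ii) These limits satisfy $0<b_0(c)<b_1(c)<b_2(c)<\dots<1$, and
\[
1-\bar b_q\sim\frac{\sqrt\pi\,\rho\log\Lambda}{4\sqrt q}\qquad\text{as }q\to\infty .
\]

iii) Suppose instead that $z=2$, $\mu_1>\mu_2$ and $\PP[(2,1),(1,1)]=\omega(k^{-1/2})$. Then w.h.p., after $o(n)$ vertices are removed from the ranking, all of $V_{1,1}$ precedes all of $V_{2,1}$.
\end{theorem}

The proof is in Appendix~\ref{app:rec}. Part (ii) confirms, in this regime, the experimental finding of~\cite{MZ24} that RN-Rank is more balanced than N-Rank. It also shows that N-Rank is biased even when there are no inter-core edges at all. In the regime of part (iii), the two cores are separated just as they are by degree centrality.

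\subsection{Balancedness at constant inter-core density}

Algorithm~\ref{alg:perc} first sets aside the vertices that have many clearly more central neighbors. It then repeatedly replaces the score of each remaining vertex by its percentile in its own neighborhood. The running time is $O(q(n+|E|))$ plus one sort.

\begin{algorithm}[ht]
\caption{PercentileRank (P-Rank)}\label{alg:perc}
\begin{algorithmic}
\STATE \textbf{Input:} Graph $G(V,E)$, a ranking given by an injective score $H_0$, parameters $\theta$ and $q$.
\STATE $C\gets\big\{v:\ |\{u\in N(v):F(u)>F(v)+|N(v)|^{3/4}\}|<\theta|N(v)|\big\}$
\FOR{$j=0,\dots,q-1$}
\STATE $H_{j+1}(v)\gets\dfrac{|\{u\in N(v)\cap C:H_j(u)\le H_j(v)\}|}{|N(v)\cap C|}$ for $v\in C$, \ and $H_{j+1}(v)\gets0$ for $v\notin C$
\ENDFOR
\RETURN $C$ in decreasing order of $H_q$, followed by $V\setminus C$
\end{algorithmic}
\end{algorithm}

For $v$ in a core $V_a$, let $r(v)=|\{u\in V_a:H_0(u)\le H_0(v)\}|/n_a$ be its percentile in its own core. Someone who knew the blocks could balance the input by ranking the core vertices according to $r$. We show that P-Rank approximates $r$ without this knowledge.

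\begin{theorem}[P-Rank balances every ranking]\label{thm:perc}
Consider a proportional sequence and a constant $\theta<p$ with $\limsup\eps<\theta$. Put $\kappa=2\eps/(p+\eps)$, so that $\limsup\kappa<1$. There is a constant $K>1$ such that w.h.p.\ the following hold for all inputs $H_0$ and all $q\ge1$, with $\xi=\kappa^q+K^qk^{-1/8}$.

i) The core prioritization of P-Rank is $1-O(k^{-1/8})$.

ii) All but $\xi n$ core vertices satisfy $|H_q(v)-r(v)|\le\xi$.

iii) $\B_c\ge1-O(\xi/c)$ for all $0<c\le1$.

\noindent In particular, $q=\lceil\log k/(16\log K)\rceil$ rounds give $\B\ge1-k^{-\Omega(1)}$.
\end{theorem}

The proof is in Appendix~\ref{app:perc}. By~\eqref{eq:beta}, a suitable $\theta$ exists for every constant $\beta<2p$. When $p\ge1/2$, this includes every constant $\beta<1$ allowed by the definition of \MCPC. The choice $q=\lceil\log\log k\rceil$ gives $\B=1-o(1)$ without knowledge of $K$. Shuffling $C$ at random would also be balanced, but it would erase the input ranking, which part (ii) preserves within each core.

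\textbf{An example attaining all the thresholds.}
Take four equal blocks and the matrix in Table~\ref{tab:ex}, with $0\le\eps<0.3$, $k\to\infty$ and $k=o(n)$. The values of $\lambda$ are $1.5+\eps$, $0.5$, $0.6$ and $1.4-\eps$, so we may take $\alpha=0.1$, $p=0.5$ and $\theta=0.4$. The smallest valid $\beta$ is $2\eps/(0.3+\eps)$, which ranges over $[0,1)$, and $\eta_{2,1}=\eps(0.1+2\eps)=\Theta(\beta)$. The three theorems give the right half of the table.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{ccccc}
\toprule
&$V_{1,1}$&$V_{1,0}$&$V_{2,0}$&$V_{2,1}$\\\midrule
$V_{1,1}$&0.8&0.1&0.1&0\\
$V_{1,0}$&0.7&0.1&0.2&0\\
$V_{2,0}$&0&0.2&0.2&0.6\\
$V_{2,1}$&$\eps$&0.1&0.1&$0.8-\eps$\\\bottomrule
\end{tabular}\hfill
\begin{tabular}{lccc}
\toprule
&Core scores&Ranking&Ranking\\
&$1-o(1)$?&by $\hat F_q$&by P-Rank\\\midrule
$\beta\ll k^{-1/2}$&yes&$\B\to\bar b_q$&$\B\to1$\\
$k^{-1/2}\ll\beta\ll1$&yes&$V_{1,1}$ before $V_{2,1}$&$\B\to1$\\
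$\beta\in(0,1)$ fixed&no&$V_{1,1}$ before $V_{2,1}$&$\B\to1$\\\bottomrule
\end{tabular}
\caption{A family of block probabilities and its three regimes. Core scores are those of N-Rank. The theorem of~\cite{MZ24} gives the first ``yes'' when $\beta\ll1/k$ and $k\gg\log n$.}\label{tab:ex}
\end{table}

\section{Conclusion}

N-Rank equalizes the scores of the cores once $\beta\to0$, but it is guaranteed to interleave them only for $\beta$ below the scale $k^{-1/2}$. There, recursion removes the remaining bias at rate $q^{-1/2}$. Percentiles remove it geometrically, and do so at constant $\beta$. Several questions remain.
\begin{enumerate}
\item Theorem~\ref{thm:rec} lets $n\to\infty$ before $q\to\infty$. What happens when $q$ grows quickly with $k$, or in the window $\beta=\Theta(k^{-1/2})$?
\item P-Rank needs a threshold $\theta$ between $\eps$ and $p$. Can it be chosen from the data?
\item Our balancedness results are asymptotic, and we have not tested P-Rank experimentally. Do they extend to $k$-NN graphs of mixture models, whose edges are dependent?
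\end{enumerate}

\begin{thebibliography}{CTWZ18}
\bibitem[Abb18]{Abbe} E.~Abbe. Community detection and stochastic block models: recent developments. \emph{JMLR} 18, 2018.
\bibitem[Bar08]{Baricz} \'A.~Baricz. Mills' ratio: monotonicity patterns and functional inequalities. \emph{J. Math. Anal. Appl.} 340, 2008.
\bibitem[BKNS00]{LOF} M.~Breunig, H.-P.~Kriegel, R.~Ng and J.~Sander. LOF: identifying density-based local outliers. \emph{SIGMOD}, 2000.
\bibitem[CSV18]{CSV} L.~E.~Celis, D.~Straszak and N.~Vishnoi. Ranking with fairness constraints. \emph{ICALP}, 2018.
\bibitem[CTWZ18]{LC} B.~Chen, K.~M.~Ting, T.~Washio and Y.~Zhu. Local contrast as an effective means to robust clustering against varying densities. \emph{Machine Learning} 107, 2018.
\bibitem[Fel71]{Feller} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley, 1971.
\bibitem[GV16]{GV} O.~Gu\'edon and R.~Vershynin. Community detection in sparse networks via Grothendieck's inequality. \emph{Probab. Theory Related Fields} 165, 2016.
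\bibitem[KW20]{KW} C.~Klaassen and J.~Wellner. Hardy's inequality and its descendants. arXiv:2006.11818, 2020.
\bibitem[MBZ25]{MBZ25} C.~S.~Mukherjee, J.~Bae and J.~Zhang. CoreSPECT: enhancing clustering algorithms via an interplay of density and geometry. arXiv:2507.08243, 2025.
\bibitem[MZ24]{MZ24} C.~S.~Mukherjee and J.~Zhang. A multi-core periphery perspective: ranking via relative centrality. arXiv:2406.04487, 2024.
\bibitem[MZ25]{MZ25} C.~S.~Mukherjee and J.~Zhang. Balanced ranking with relative centrality: a multi-core periphery perspective. \emph{ICLR}, 2025.
\end{thebibliography}

\appendix

\section{Analysis of 1-step N-Rank}\label{app:score}

We write $D_q=1-\hat F_q$ for the deficit of the score, and $A$ for the adjacency matrix.

\paragraph{Preliminary bounds.}
We use two standard estimates.

\begin{fact}[Bernstein and Berry--Esseen inequalities]\label{fact:prob}
If $X$ is a sum of independent indicators and has variance $\sigma^2>0$, then for $t>0$
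\[
\Pr(|X-\E X|\ge t)\le2e^{-t^2/(2\sigma^2+2t/3)},\qquad\text{and}\qquad
\sup_y\Big|\Pr(X\le y)-\Phi\Big(\frac{y-\E X}\sigma\Big)\Big|=O(1/\sigma).
\]
\end{fact}

Fix $v\in V_a$. For $u\ne v$, let $Y_u=1+\sum_{w\ne v}A_{wu}$. Then $F(u)\le Y_u\le F(u)+1$, and $Y_u=F(u)$ when $u\in N(v)$. The variables $F(v)$, $(A_{vu})_{u\ne v}$ and $(Y_u)_{u\ne v}$ depend on disjoint sets of edges, so they are mutually independent. Also,
\begin{equation}\label{eq:second}
\E(Y_u-d_u)^2=O(k).
\end{equation}
Condition on $F(v)=y$, denote the conditional expectation by $\E_y$, and put
\[
M=1+\sum_{u\ne v}A_{vu}\one\{Y_u>y\},\qquad W=\sum_{u\ne v}A_{vu}(Y_u-y)_+,\qquad m=\E_yM-1\le k .
\]
Then $M=|S_v|$, and the average of $F$ over $S_v$ is $y+W/M$. So $D_0(v)=1$ if $y=0$, and otherwise
\begin{equation}\label{eq:D0}
D_0(v)=\frac{W/M}{y+W/M}.
\end{equation}

\begin{lemma}\label{lem:ratio}
Let $g\ge0$ vanish on $(-\infty,0]$, and let $W_g=\sum_{u\ne v}A_{vu}\,g(Y_u-y)$. If $m>0$, then
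\[
\frac{\E_yW_g}{2+m}\le\E_y\frac{W_g}M\le\frac{\E_yW_g}m .
\]
\end{lemma}
\begin{proof}
Let $M_u=\sum_{w\ne u,v}A_{vw}\one\{Y_w>y\}$. Whenever the term of $u$ in $W_g$ is nonzero, we have $M=2+M_u$. By independence,
\[
\E_y\frac{W_g}M=\sum_{u\ne v}\E_y\big[A_{vu}\,g(Y_u-y)\big]\;\E_y\frac1{2+M_u}.
\]
The last factor is at least $1/(2+m)$ by Jensen's inequality. Since $M\le2+M_u$ always holds, this factor is at most
$\E_y[1/M]=\int_0^1\E_y t^{M-1}dt\le\int_0^1e^{-m(1-t)}dt\le1/m$.
\end{proof}

\begin{lemma}\label{lem:low}
Suppose that $\PP[a,b]\ge p'$ and $\lambda_b\ge\lambda_a+\alpha'$ for constants $p',\alpha'>0$. Then each $v\in V_a$ has $D_0(v)=\Omega(1)$ with probability $1-O(e^{-\Omega(k)})$.
\end{lemma}
\begin{proof}
We may assume that $k$ is large. The number of $u\in V_b$ with $A_{vu}=1$ and $Y_u\ge d_b-\alpha'k/3$ is binomial with mean at least $p'k/2$. By Fact~\ref{fact:prob}, with the stated probability this number is at least $p'k/4$, and also $F(v)\le d_a+\alpha'k/3$ and $M\le 1+|N(v)|\le2k$. Then $W/M\ge p'\alpha'k/24$ and $F(v)=O(k)$, so the claim follows from~\eqref{eq:D0}.
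\end{proof}

\subsection{Proof of Theorem~\ref{thm:score}}

Part (ii) is Lemma~\ref{lem:low}, applied to a periphery and its own core. For part (iii), note that $0\le D_0\le1$ and that the vertices of a block are exchangeable. The property in (iii) is therefore equivalent to $\E D_0(v)\to0$, so (iii) follows from (i).

We now prove (i), writing $\eta=\eta_a\le L$. By (A3), $\Pr(F(v)=0)\ge e^{-O(k)}$. Hence all the quantities in (i) are $\Theta(1)$ for bounded $k$, and we may assume that $k$ is large. Then
\[
\sum_{u\in V_a\setminus\{v\}}\pi_{vu}\ge pk-1\ge pk/2 .
\]
By (A1) and (A3), the in-degrees in any core $V_b$ have variance $\sigma_b^2=\Theta(k)$.

Let $U$ be the value at $y=F(v)$ of the function $y\mapsto\Pr(Y_u>y)$, where $u\in V_a\setminus\{v\}$. Thus $m\ge pkU/2$. By Berry--Esseen, $U$ is within $O(k^{-1/2})$ of $\bar\Phi((F(v)-d_a)/\sigma_a)$. By Berry--Esseen again, $\Pr(U\le t)=t+O(k^{-1/2})$ uniformly in $t\in[0,1]$. So every continuous nonincreasing $g:[0,1]\to[0,1]$ satisfies
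\begin{equation}\label{eq:unif}
\E g(U)=\int_0^1g(t)\,dt+O(k^{-1/2}).
\end{equation}

\textbf{Upper bound.} We have
\[
(Y_u-y)_+\le(d_u-d_a)_++\big(|Y_u-d_u|+|y-d_a|\big)\one\{Y_u>y\}.
\]
Take expectations, multiply by $\pi_{vu}$ and sum over $u$. Cauchy--Schwarz and~\eqref{eq:second} give
\[
\E_yW\le k^2\eta+O(k\sqrt m)+m|y-d_a| .
\]
For $y\ge d_a/2$, Lemma~\ref{lem:ratio} and~\eqref{eq:D0} now yield
\[
\E_yD_0(v)=O\Big(\min\{1,\eta/U\}+\min\{1,(kU)^{-1/2}\}+|y-d_a|/k\Big).
\]
By~\eqref{eq:unif}, the first two terms have total expectation $O(\eta\log(2+1/\eta)+k^{-1/2})$. The third has expectation $O(k^{-1/2})$. Finally, $\Pr(F(v)<d_a/2)=O(1/k)$ by Chebyshev's inequality.

\textbf{Lower bound.} Let $g(x)=\min\{x_+,Lk\}$. Then $W_g\le W$ and $W_g/M\le Lk$. For $y\le2Lk$, equation~\eqref{eq:D0} and Lemma~\ref{lem:ratio} give
\begin{equation}\label{eq:lower}
\E_yD_0(v)\ge\frac{\E_yW_g}{3Lk(2+m)} .
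\end{equation}
Any block $b$ with $\lambda_b\ge\lambda_a$ is a core. For $u$ in such a block, Berry--Esseen gives $\Pr(Y_u\ge d_b+\sigma_b)\ge1/10$. Also $d_b-d_a+\sigma_b\le Lk$. So for $y\le d_a$,
\[
\E_yW_g\ge\tfrac1{10}\big(k^2\eta+pk\sigma_a/2\big).
\]
Since $m\le k$ and $\Pr(F(v)\le d_a)\ge1/3$, we obtain $\E D_0(v)=\Omega(\eta+k^{-1/2})$.

\textbf{The logarithmic factor.} Suppose that $|\lambda_b-\lambda_a|\ge\alpha$ for all $b\ne a$. We may assume that $\eta\ge1/k$, since otherwise $\eta\log(2+1/\eta)=O(k^{-1/2})$. Let $|y-d_a|\le\alpha k/4$, which holds with probability $1-O(1/k)$.

Each $u$ in a block with $\lambda_b>\lambda_a$ has $g(Y_u-y)\ge(d_b-d_a)/2$ with probability at least $1/10$. Hence $\E_yW_g=\Omega(k^2\eta)$. These blocks contribute at most $k\eta/\alpha$ to $m$. The block $V_a$ contributes at most $kU$, and the remaining blocks contribute $O(1)$ by~\eqref{eq:second}. So $2+m=O(k(U+\eta))$, and~\eqref{eq:lower} gives $\E_yD_0(v)=\Omega(\eta/(U+\eta))$. By~\eqref{eq:unif},
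\[
\E D_0(v)\ge\Omega\big(\eta\log(1+1/\eta)\big)-O(k^{-1/2}).
\]
Adding a large constant multiple of the previous lower bound completes the proof. \qed

\section{Analysis of the recursion}\label{app:rec}

From now on the sequence of models is proportional, and $\delta=k^{-1/8}$. After one round, the scores of different vertices are dependent. We handle this with an estimate that holds for all scores at once. It rests on the usual cut-norm union bound, as used for instance in~\cite{GV}.

\begin{lemma}[Neighborhoods are representative]\label{lem:sample}
W.h.p.\ the following holds for every function $H:V\to\mathbb R$. For all but $O(\delta n)$ vertices $v$, if $V_a$ is the block of $v$, then every block $b$ and every interval $I$ satisfy
\[
\frac{|\{u\in N(v)\cap V_b:H(u)\in I\}|}k=\PP[a,b]\,\frac{|\{u\in V_b:H(u)\in I\}|}{n_b}+O(\delta).
\]
In particular, for every $S\subseteq V$, all but $O(\delta n)$ vertices have $O(k|S|/n+\delta k)$ out-neighbors in $S$.
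\end{lemma}
\begin{proof}
For fixed $S',S\subseteq V$, the number of edges from $S'$ to $S$ has variance at most $nk$. By Fact~\ref{fact:prob}, it is within $4n\sqrt k$ of its mean except with probability $2e^{-3n}$. So w.h.p.\ this holds for all $4^n$ pairs. Splitting the vertices by the sign of their error, we get for every $S$
\[
\sum_v\Big||N(v)\cap S|-\sum_{u\in S}\pi_{vu}\Big|\le8n\sqrt k .
\]
Let $J=\lceil1/\delta\rceil$. Sort each $V_b$ by $H$, and apply this bound to its initial segments of sizes $\lfloor jn_b/J\rfloor$, $0\le j\le J$. The errors over all segments and all vertices sum to $O(nk^{5/8})$. So all but $O(\delta n)$ vertices have error at most $\delta k$ on each of these segments.

Any other initial segment lies between two consecutive ones, whose sizes differ by $O(\delta n_b)$. An interval is the difference of two initial segments. For the last claim, let $H$ be the indicator of $S$.
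\end{proof}

\subsection{The limiting profiles}

Up to a change of variable, $T$ is the identity minus Hardy's averaging operator; see~\cite{KW}. Exponentials are its eigenfunctions:
\begin{equation}\label{eq:eigen}
Te^{-tx}=\frac t{1+t}\,e^{-tx}\qquad(t\ge0).
\end{equation}
To use this, we need two classical theorems~\cite[XIII.4 and XIII.5]{Feller}.

\begin{fact}[Theorems of Bernstein and Karamata]\label{fact:laplace}
If $(-1)^jg^{(j)}\ge0$ on $(0,\infty)$ for all $j\ge0$, then $g(x)=\int e^{-tx}\nu(dt)$ for a positive measure $\nu$ on $[0,\infty)$. If moreover $g(x)\sim x^{-1}\mathcal L(1/x)$ as $x\to0$, with $\mathcal L$ slowly varying at infinity, then $\nu([0,t])\sim t\mathcal L(t)$ as $t\to\infty$.
\end{fact}

\begin{lemma}\label{lem:profile}
i) Each $f_q$ is a strictly decreasing, log-convex bijection of $(0,\infty)$.

ii) The ratio $f_{q+1}/f_q$ is strictly decreasing.

iii) Let $h_q=-f_q'/f_q$ and fix $x_0>0$. As $q\to\infty$, we have $h_q(x)\sim\sqrt{q/x}$ uniformly for $x_0\le x\le2\log q$.
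\end{lemma}
\begin{proof}
Differentiating $\bar\Phi(\psi(x))=e^{-x}$ gives $\psi'=R\circ\psi$, where
\[
R(y)=\frac{\bar\Phi(y)}{\Phi'(y)}=\int_0^\infty e^{-yt-t^2/2}\,dt
\]
is the Mills ratio. As is well known~\cite{Baricz}, the integral shows that $(-1)^jR^{(j)}\ge0$ on $\mathbb R$ for all $j$. This property is preserved by products and by $g\mapsto-g'$. So the functions $R_0=R$ and $R_{j+1}=-R\,R_j'$ are all nonnegative. By the chain rule, $(-1)^j\psi^{(j+1)}=R_j\circ\psi\ge0$. Fact~\ref{fact:laplace} gives $\psi'(x)=\int e^{-tx}\nu(dt)$, and $\nu(\{0\})=\lim_{y\to\infty}R(y)=0$.

As $x\to0$ we have $\Phi(\psi(x))\sim x$. Hence $|\psi(x)|\sim\sqrt{2\log(1/x)}$ and $\Phi'(\psi(x))\sim x|\psi(x)|$. It follows that $\psi'(x)\sim1/(x\sqrt{2\log(1/x)})$, and so
\begin{equation}\label{eq:nu}
\nu([0,t])\sim t/\sqrt{2\log t}\qquad(t\to\infty).
\end{equation}
Now $f_0(x)=\int_0^\infty(\psi(x+s)-\psi(x))e^{-s}ds=\int_0^\infty\psi'(x+s)e^{-s}ds$. Tonelli's theorem and~\eqref{eq:eigen} give
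\begin{equation}\label{eq:rep}
f_q(x)=\int\frac{t^q}{(1+t)^{q+1}}\,e^{-tx}\,\nu(dt).
\end{equation}

i) By~\eqref{eq:rep}, $f_q$ is smooth, positive, strictly decreasing and log-convex, and it tends to $0$ at infinity. Summing~\eqref{eq:nu} over dyadic intervals gives $\int_1^\infty\nu(dt)/t=\infty$. So $f_q(x)\to\infty$ as $x\to0$.

ii) The ratio is the mean of $t/(1+t)$ under the probability measure proportional to the integrand of~\eqref{eq:rep}. Its derivative in $x$ is $-\mathrm{Cov}(t,t/(1+t))$. This is negative, because both functions are strictly increasing and $\nu$ is not a point mass.

iii) Let $x_0\le x\le4\log q$, and put $s=\sqrt{qx}$ and $t_*=\sqrt{q/x}$. Uniformly in this range, $t_*\to\infty$ and $x+\log q=o(s)$. Fix $0<\omega<1$.

By~\eqref{eq:nu}, the interval $(t_*,(1+\omega)t_*]$ has $\nu$-measure at least $1$ for large $q$. On this interval, $(t/(1+t))^q\ge e^{-q/t}\ge e^{-s}$ and $e^{-tx}\ge e^{-(1+\omega)s}$. So $f_q(x)\ge e^{-(2+\omega+o(1))s}$.

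For an upper bound, we use $(t/(1+t))^q\le e^{-q/(1+t)}$ and
\[
\frac q{1+t}+(1-\omega)(1+t)x\ge2s\sqrt{1-\omega}.
\]
These give $f_q(x)\le e^{x-2s\sqrt{1-\omega}}\,\psi'(\omega x_0)$. As $\omega$ is arbitrary, $\log f_q(x)=-(2+o(1))\sqrt{qx}$ uniformly in the range. Finally, log-convexity gives
\[
\frac1{\omega x}\log\frac{f_q(x)}{f_q((1+\omega)x)}\le h_q(x)\le\frac1{\omega x}\log\frac{f_q((1-\omega)x)}{f_q(x)} .
\]
Insert the estimate for $\log f_q$, with $x_0/2$ in place of $x_0$. Then let $q\to\infty$, and afterwards $\omega\to0$.
\end{proof}

\subsection{Following the scores through the rounds}

In this subsection $k=o(n)$. We say that a statement holds \emph{almost everywhere} (a.e.) on a block if w.h.p.\ it holds for all but $o(n)$ of its vertices, with error terms uniform in the vertex.

Let $S_v$ be the reference set for the score $\hat F_q$, and put
\[
\Delta_q(v)=\frac1{|S_v|}\sum_{u\in N(v)}\big(D_q(v)-D_q(u)\big)_+\le D_q(v).
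\]
By the definition of $\mathcal R$, if $D_q(v)<1$ then
\begin{equation}\label{eq:step}
D_{q+1}(v)=\frac{\Delta_q(v)}{1-D_q(v)+\Delta_q(v)},\qquad\text{and so}\qquad\Delta_q(v)\le D_{q+1}(v)\le D_q(v).
\end{equation}
The inequalities also hold if $D_q(v)=1$, since then $D_{q+1}(v)=1$.

\begin{lemma}[Low scores stay low]\label{lem:stay}
Let $a,b$ be as in Lemma~\ref{lem:low}, and suppose that $D_0=o(1)$ a.e.\ on $V_b$. Then for each fixed $q$, $D_q=\Omega(1)$ a.e.\ on $V_a$.
\end{lemma}
\begin{proof}
The case $q=0$ follows from Lemma~\ref{lem:low} and Markov's inequality. Assume the claim for $q$. By~\eqref{eq:step}, $D_q=o(1)$ a.e.\ on $V_b$. By Lemma~\ref{lem:sample}, almost every $v\in V_a$ has $(1+o(1))k$ out-neighbors, and at least $(p'-o(1))k$ of them have $D_q=o(1)$. Hence $D_{q+1}(v)\ge\Delta_q(v)\ge p'D_q(v)-o(1)$.
\end{proof}

For $v$ in a core $V_a$, put $Z_v=(F(v)-d_a)/\sqrt{d_a}$. The in-degrees in $V_a$ are i.i.d., and their variance is $(1-o(1))d_a$ because $k=o(n)$. So the empirical distribution of the $Z_v$ tends in probability to the law of a standard normal variable $Z$. Consequently, the empirical distributions of
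\[
X_v=-\log\bar\Phi(Z_v)\qquad\text{and}\qquad X_v'=-\log\Phi(Z_v)
\]
both tend to the exponential law with density $e^{-x}$. To prove that a statement holds a.e.\ on $V_a$, it thus suffices to treat the vertices with $|Z_v|\le K_0$ for each fixed $K_0$, and then let $K_0$ grow slowly.

\begin{lemma}[The first round]\label{lem:first}
Let $a$ be a core with $\eps_a:=\sum_{\text{cores }b\ne a}\PP[a,b]=o(1)$.

i) If $\eps_a=o(k^{-1/2})$, then $D_0(v)=d_a^{-1/2}(f_0(X_v)+o(1))$ a.e.\ on $V_a$.

ii) In the setting of Theorem~\ref{thm:rec}(iii) with $a=(2,1)$, we have $D_0(v)=\gamma\,(g_0(X_v')+o(1))$ a.e.\ on $V_a$, where
\[
g_0(x)=\frac1{1-e^{-x}},\qquad\gamma=\frac{\eps_a(\lambda_{1,1}-\lambda_a)}{\lambda_a\PP[a,a]} .
\]
\end{lemma}
\begin{proof}
Condition on $F(v)=y=d_a+\zeta\sqrt{d_a}$ with $|\zeta|\le K_0$. We split the independent sums $M$ and $W$ according to the block of $u$. All estimates are uniform in $\zeta$.

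For $u\in V_a$, the variable $(Y_u-d_a)/\sqrt{d_a}$ tends to $Z$ in law and has bounded second moment. So the contribution of $V_a$ to $M$ has mean $k\PP[a,a](\bar\Phi(\zeta)+o(1))$ and variance $O(k)$. Its contribution to $W$ has mean $k\PP[a,a]\sqrt{d_a}\,(\E(Z-\zeta)_++o(1))$ and variance $O(k^2)$.

For $u$ in a periphery we have $y-d_u\ge\alpha k/2$. By~\eqref{eq:second}, $\Pr(Y_u>y)=O(1/k)$ and $\E(Y_u-y)_+=O(1)$. So the peripheries contribute $O(1)$ to $\E_yM$ and $O(k)$ to $\E_yW$. The other cores contribute at most $\eps_ak$ to $\E_yM$ and $O(\eps_ak^2)$ to $\E_yW$.

In case (i), the inequalities of Chebyshev and Markov show that $V_a$ dominates both sums. So with probability $1-o(1)$,
\[
W/M=\sqrt{d_a}\,\big(\E[Z-\zeta\mid Z>\zeta]+o(1)\big).
\]
We can write $Z=\psi(X)$ with $X$ exponential, and $\zeta=\psi(X_v)$. Since $X$ is memoryless, the conditional expectation equals $f_0(X_v)$.

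In case (ii), $V_a$ still dominates $M$. The contribution of $V_{1,1}$ to $W$ has mean $(1+o(1))\eps_ak^2(\lambda_{1,1}-\lambda_a)$ and variance $O(\eps_ak^3)$. As $\eps_a\sqrt k\to\infty$, it is concentrated and dominates $W$. So with probability $1-o(1)$ we have $W/M=\gamma d_a(1/\bar\Phi(\zeta)+o(1))$, and $1/\bar\Phi(\zeta)=g_0(X_v')$.

In both cases $W/M=o(k)$, so~\eqref{eq:D0} gives $D_0(v)=(1+o(1))W/(Md_a)$. Markov's inequality bounds the number of vertices for which these estimates fail.
\end{proof}

\begin{lemma}[Later rounds]\label{lem:later}
Let $a$ be a core with $\eps_a=o(1)$, let $0<\gamma=o(1)$, and let $f:(0,\infty)\to(0,\infty)$ be continuous and strictly decreasing. Suppose that $D_q(v)=\gamma(f(X_v)+o(1))$ a.e.\ on $V_a$, and that $D_q=\Omega(1)$ a.e.\ on every periphery. Then $D_{q+1}(v)=\gamma((Tf)(X_v)+o(1))$ a.e.\ on $V_a$. The same holds with $X_v'$ in place of $X_v$.
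\end{lemma}
\begin{proof}
Call a vertex exceptional if it lies in another core or violates one of the two hypotheses. By Lemma~\ref{lem:sample}, almost every $v\in V_a$ has the following properties. It is not exceptional, and it has $o(k)$ exceptional out-neighbors. Moreover, for every interval $I\subseteq(0,\infty)$, it has $k(\PP[a,a]\int_Ie^{-y}dy+o(1))$ out-neighbors $u\in V_a$ with $X_u\in I$.

Take such a $v$, with $x=X_v$ in a fixed compact subset of $(0,\infty)$. Fix a small $\omega>0$, and let $u\in N(v)$ be non-exceptional. For large $n$, the vertex $u$ is outside $S_v$ if it lies in a periphery or if $X_u\le x-\omega$. It is inside $S_v$ if $X_u\ge x+\omega$. As $\omega$ is arbitrary,
\[
|S_v|/k=\PP[a,a]\,e^{-x}+o(1).
\]
Each exceptional neighbor adds at most $D_q(v)=O(\gamma)$ to the sum that defines $\Delta_q(v)$. The function $y\mapsto(f(x)-f(y))_+$ is bounded and monotone, so the counts over intervals give
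\[
\frac1{\gamma k}\sum_{u\in N(v)}\big(D_q(v)-D_q(u)\big)_+=\PP[a,a]\int_x^\infty\big(f(x)-f(y)\big)e^{-y}\,dy+o(1).
\]
Dividing the two displays yields $\Delta_q(v)=\gamma((Tf)(x)+o(1))$. The denominator in~\eqref{eq:step} is $1-o(1)$, which proves the claim. The proof for $X_v'$ is identical.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rec}}

\textbf{Part (i).} By Theorem~\ref{thm:score} and~\eqref{eq:step}, $D_q=o(1)$ a.e.\ on every core. By Lemma~\ref{lem:stay}, $D_q=\Omega(1)$ a.e.\ on every periphery. So the core prioritization tends to $1$, and $\B_c\to1$ for $c>\rho$.

Lemmas~\ref{lem:first}(i), \ref{lem:later} and~\ref{lem:profile}(i) give, by induction on $q$,
\[
\sqrt k\,D_q(v)=\lambda_{\ell,1}^{-1/2}f_q(X_v)+o(1)\qquad\text{a.e.\ on }V_{\ell,1}.
\]
For fixed $t>0$, the set $\{\sqrt kD_q\le t\}$ therefore contains $o(n)$ periphery vertices and a fraction $\exp(-f_q^{-1}(t\sqrt{\mu_\ell}))+o(1)$ of $V_{\ell,1}$. This fraction is continuous and strictly increasing in $t$.

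Let $0<c<\rho$, and let $\tau$ solve~\eqref{eq:system}. For any fixed $t<\tau<t'$, the set of the top $\lceil cn\rceil$ vertices lies w.h.p.\ between the sets for $t$ and $t'$. Hence $u_\ell\to e^{-x_\ell}$ and $\B_c\to b_q(c)$ in probability. Bounded convergence then gives $\E|\B-\bar b_q|\to0$.

\textbf{Part (ii).} Let $x_-=\min_\ell x_\ell$ and $x_+=\max_\ell x_\ell$. For every $q$, they are attained at the largest and the smallest $\mu_\ell$, respectively. As $\Lambda>1$, we have $x_-<x_+$, and so $0<b_q(c)<1$.

Let $\tau',x_\ell'$ solve~\eqref{eq:system} for $q+1$. We have $f_{q+1}(x_\ell')=(\tau'/\tau)f_q(x_\ell)$, and $f_{q+1}$ is decreasing. So $x_\ell'-x_\ell$ has the sign of
\[
f_{q+1}(x_\ell)/f_q(x_\ell)-\tau'/\tau .
\]
By Lemma~\ref{lem:profile}(ii), this expression is strictly decreasing in $x_\ell$, so it does not vanish for all $\ell$. Since $\sum_\ell s_\ell e^{-x_\ell}=\sum_\ell s_\ell e^{-x_\ell'}$, it must take both signs. Hence $x_-'>x_-$ and $x_+'<x_+$, which means that $b_{q+1}(c)>b_q(c)$.

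For the rate, write $c=\rho e^{-x}$. Then~\eqref{eq:system} gives
\[
x_-\le x\le x_+,\qquad\int_{x_-}^{x_+}h_q(y)\,dy=\tfrac12\log\Lambda .
\]
Let $q$ be large and $0<x\le\log q$. By Lemma~\ref{lem:profile}, $h_q$ is nonincreasing and $h_q(x+1)\ge\frac12\sqrt{q/(x+1)}>\frac12\log\Lambda$. This forces $x_+\le x+1$, and therefore
\begin{equation}\label{eq:dom}
x_+-x_-\le\sqrt{(x+1)/q}\,\log\Lambda .
\end{equation}
For fixed $x$ it follows that $x_\pm\to x$, and Lemma~\ref{lem:profile}(iii) gives $\sqrt q\,(x_+-x_-)\to\frac12\sqrt x\log\Lambda$. Now
\[
\sqrt q\,(1-\bar b_q)=\rho\int_0^\infty\sqrt q\,\big(1-e^{-(x_+-x_-)}\big)e^{-x}\,dx .
\]
The range $x>\log q$ contributes at most $q^{-1/2}$. On the remaining range,~\eqref{eq:dom} allows dominated convergence. The limit is $\frac12\rho\log\Lambda\int_0^\infty\sqrt x\,e^{-x}dx=\frac14\sqrt\pi\,\rho\log\Lambda$.

\textbf{Part (iii).} For large $n$ we have $\eta_{1,1}=0$. By Theorem~\ref{thm:score} and~\eqref{eq:step}, $\E[\sqrt kD_q(v)]=O(1)$ for $v\in V_{1,1}$. By Markov's inequality, it suffices to show that $\sqrt kD_q\to\infty$ a.e.\ on $V_a$, where $a=(2,1)$. Passing to subsequences, we may assume that $\eps_a$ converges.

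If the limit is positive, then Lemma~\ref{lem:stay} with $b=(1,1)$ gives $D_q=\Omega(1)$ a.e.\ on $V_a$, as required.

If $\eps_a\to0$, then $D_0=o(1)$ a.e.\ on both cores, so Lemma~\ref{lem:stay} applies to both peripheries. Since $g_0(x)=\sum_{i\ge0}e^{-ix}$, equation~\eqref{eq:eigen} gives
\[
(T^jg_0)(x)=\sum_{i\ge1}\Big(\frac i{i+1}\Big)^je^{-ix}\qquad(j\ge1).
\]
These functions, like $g_0$, are continuous, positive and strictly decreasing. Lemmas~\ref{lem:first}(ii) and~\ref{lem:later} therefore give $D_q(v)=\gamma((T^qg_0)(X_v')+o(1))$ a.e.\ on $V_a$. So the empirical distribution of $D_q/\gamma$ on $V_a$ tends to a law on $(0,\infty)$. As $\gamma\sqrt k\to\infty$, the claim follows. \qed

\section{Analysis of P-Rank}\label{app:perc}

We work on the event of Lemma~\ref{lem:sample}. Call $v$ \emph{regular} if $|F(v)-d_v|\le k^{3/4}/4$. By Chebyshev's inequality, each vertex is irregular with probability $O(k^{-1/2})$. So w.h.p.\ at most $\delta n$ vertices are irregular, and we assume this as well. Neither event depends on $H_0$ or $q$, and the rest of the argument is deterministic.

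\begin{lemma}\label{lem:select}
The set $C$ differs from the union of the cores in $O(\delta n)$ vertices.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:sample}, all but $O(\delta n)$ vertices $v\in V_a$ are regular, have $O(\delta k)$ irregular out-neighbors, and have $k(\PP[a,b]+O(\delta))$ out-neighbors in each $V_b$. Take such a $v$ and a regular $u\in N(v)$. The inequality $F(u)>F(v)+|N(v)|^{3/4}$ fails if $d_u\le d_v$, and it holds if $d_u\ge d_v+\alpha k$.

By (A1) and (A2), the fraction of $N(v)$ that satisfies the inequality is at most $\eps+O(\delta)<\theta$ if $v$ is in a core. It is at least $p-O(\delta)>\theta$ if $v$ is in a periphery.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:perc}}

Part (i) follows from Lemma~\ref{lem:select}, since $C$ is ranked first.

\textbf{Part (ii).} From here on, $a$ and $b$ range over the cores only. Put
\[
Q_{ab}=\frac{\PP[a,b]}{\sum_{b'}\PP[a,b']},\qquad G_{a,j}(t)=\frac{|\{u\in V_a:H_j(u)\le t\}|}{n_a}.
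\]
Then $1-Q_{aa}\le\eps/(p+\eps)=\kappa/2<1/2$. Apply Lemma~\ref{lem:sample} to $H_j$, and to the set of vertices misclassified in Lemma~\ref{lem:select}. For all but $O(\delta n)$ vertices $v\in V_a$, we obtain
\begin{equation}\label{eq:mix}
H_{j+1}(v)=\sum_bQ_{ab}\,G_{b,j}(H_j(v))+O(\delta).
\end{equation}

Let $\delta_j=K^j\delta$. We prove two statements by induction on $j$. The implied constants below depend on neither $j$ nor $K$.
\begin{itemize}
\item[(I$_j$)] For each core $a$, all but $\delta_jn$ vertices $v\in V_a$ satisfy $|G_{a,j}(H_j(v))-r(v)|\le\delta_j$.
\item[(II$_j$)] For all cores $a,b$, we have $\sup_t|G_{a,j}(t)-G_{b,j}(t)|\le\kappa^j+\delta_j$.
\end{itemize}
Both are immediate for $j=0$, with $\kappa^0=1$. Assume that they hold for $j$. Call a core vertex \emph{good} if it satisfies~\eqref{eq:mix} and the inequality in (I$_j$). All but $O(\delta_jn)$ core vertices are good. For a good $v\in V_a$,
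\[
H_{j+1}(v)=r(v)+\sum_{b\ne a}Q_{ab}\,(G_{b,j}-G_{a,j})(H_j(v))+O(\delta_j),
\]
and so (II$_j$) gives
\begin{equation}\label{eq:contract}
|H_{j+1}(v)-r(v)|\le\kappa^{j+1}/2+O(\delta_j).
\end{equation}
On $V_a$, the function $r$ takes each value $1/n_a,2/n_a,\dots,1$ exactly once. By~\eqref{eq:contract}, each $G_{a,j+1}$ is therefore within $\kappa^{j+1}/2+O(\delta_j)$ of the uniform distribution function on $[0,1]$. This gives (II$_{j+1}$) if $K$ is large enough.

Next, let $u,v\in V_a$ be good, with $r(u)-r(v)>2\delta_j$. By (I$_j$) we have $H_j(u)>H_j(v)$. So each term of the sum in~\eqref{eq:mix} is at least as large for $u$ as for $v$. Keeping only the term $b=a$, we get
\[
H_{j+1}(u)-H_{j+1}(v)\ge\tfrac12\big(r(u)-r(v)-2\delta_j\big)-O(\delta).
\]
Thus $H_{j+1}$ and $r$ order two good vertices of $V_a$ in the same strict way, unless their values of $r$ are within $O(\delta_j)$. Consequently $G_{a,j+1}(H_{j+1}(v))=r(v)+O(\delta_j)$ for every good $v\in V_a$. This gives (I$_{j+1}$) if $K$ is large enough, and completes the induction. Part (ii) is~\eqref{eq:contract} with $j=q-1$, again for large enough $K$.

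\textbf{Part (iii).} If $\lceil cn\rceil>|C|$, then every $u_\ell$ is $1-O(\delta)$ by Lemma~\ref{lem:select}. Otherwise, let $t\in[0,1]$ be the value of $H_q$ at position $\lceil cn\rceil$ of the output. Apart from $O(\xi n)$ exceptions, a core vertex is among the top $\lceil cn\rceil$ if $r(v)>t+\xi$, and it is not if $r(v)<t-\xi$. So $u_\ell=1-t+O(\xi)$ for every $\ell$.

The top $\lceil cn\rceil$ vertices include only $O(\delta n)$ periphery vertices, so $\max_\ell u_\ell\ge c-O(\delta)$. If $c$ exceeds a large constant times $\delta$, we conclude that $\B_c\ge1-O(\xi/c)$. For smaller $c$ the bound is trivial, since $\xi\ge\delta$.

Finally, integrating over $c$ gives $\B\ge1-O(\xi\log(2+1/\xi))$. For $q=\lceil\log k/(16\log K)\rceil$ we have $\xi\le\kappa^q+Kk^{-1/16}\le k^{-\Omega(1)}$, which proves the last claim. \qed

\end{document}
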